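\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\CA}{C_{\mathrm{ACFP}}}
\newcommand{\CP}{C_{\mathrm{PCFP}}}
\newcommand{\Pe}{P_{\mathcal{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\uI}{\underline{I}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\begin{document}

\begin{center}
\textbf{\Large Sharp Limits on the Gain of Active over Passive Content Fingerprinting in Additive Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Active content fingerprinting modifies contents slightly so that more of them can be identified from noisy copies. Farhadzadeh, Willems and Voloshynovskiy computed the resulting gain in rate for white Gaussian contents in white Gaussian noise. We ask how much more, or less, other contents can gain under a squared-error budget $\Delta$ per sample of each item.

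For every source of finite power, with arbitrary memory, and every memoryless additive noise with finite variance and finite Fisher information $J$, the gain is at most $\arsinh(\frac12\sqrt{J\Delta})$ nats per sample. A Gaussian source in Gaussian noise attains this value. The bound comes from a sharp form of the Wasserstein continuity of entropy.

For white Gaussian noise we find in closed form the largest gain at a given source power and passive capacity, and the smallest gain at a given source power. Sources with memory, built from channel codes, attain these extremes where Gaussian sources do not.
\end{abstract}

\section{Introduction}
An identification system must recognize an enrolled item from a noisy copy. In \emph{passive content fingerprinting} (PCFP) the items are left as they are. For memoryless models the capacity $\CP$ is then the mutual information between content and observation \cite{WKGL}. In \emph{active content fingerprinting} (ACFP), introduced in \cite{VFKH} and developed in \cite{FV,FWV15}, the items may be modified before they are released.

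Farhadzadeh, Willems and Voloshynovskiy \cite{FWV} determined the capacity $\CA(\Delta)$ at distortion $\Delta$ for memoryless models. For a Gaussian source of variance $V_X$ in Gaussian noise of variance $V_N$ they obtained
\begin{equation}
\CA(\Delta)=\frac12\ln\left(1+\frac{(\sqrt{V_X}+\sqrt{\Delta})^2}{V_N}\right),
\label{eq:FWV}
\end{equation}
which is reached by scaling the content. At small distortion the gain $\CA(\Delta)-\CP$ is of order $\sqrt\Delta$, whereas a watermark carries a rate of order $\Delta$ only. Real contents are neither Gaussian nor memoryless, and an encoder that exploits their structure might do better still.

This paper determines how much better it can do, for additive noise and a squared-error constraint on each item. Theorem~\ref{thm:main} gives the largest gain over all sources of finite power and all memoryless noises of finite variance and given Fisher information. For white Gaussian noise, Theorem~\ref{thm:best} gives the largest gain when the power and the passive capacity of the source are prescribed, with \eqref{eq:FWV} as a boundary case. Theorem~\ref{thm:worst} gives the smallest gain for a prescribed power. It is of order $\Delta$, so the square-root behavior of \eqref{eq:FWV} can be lost entirely.

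The converse requires a bound on how far $I(X^N;X^N+B^N)$ can move when $X^N$ moves by $\sqrt{N\Delta}$ in the quadratic Wasserstein distance. For Gaussian noise, Wu and Verd\'u \cite{WV} and Polyanskiy and Wu \cite[Cor.~4]{PW} proved Lipschitz bounds whose constants grow with the input power. The HWI inequality of Otto and Villani \cite{OV} removes this dependence; see Goldfeld et al.\ \cite[Lemma~1]{GGNR}. Its dimensional form, due to Erbar, Kuwada and Sturm \cite{EKS}, gives $\ln(1+\sqrt{J\Delta})$ per sample, the best earlier bound we know for general noise. By that bound, an increase of $\ln g$ requires $J\Delta\ge(g-1)^2$. We show in Theorem~\ref{thm:ineq} that the sharp requirement is $J\Delta\ge(g-1/g)^2$, which is larger by a factor that tends to four for small gains. The HWI bounds use only the distance between the channel outputs. The improvement comes from the fact that the modification is made before the noise is known.

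For Gaussian noise, our main entropy inequality (Lemma~\ref{lem:hyp}) can also be obtained by viewing the original and the modified content as the two inputs of a multi-antenna wiretap channel and applying the correlated-noise converse of Khisti and Wornell \cite{KW}. That argument is specific to Gaussian noise. We instead integrate a differential inequality along the best curve in space and noise level, in the manner of Li and Yau \cite{LY}. Our extremal sources are modeled on Cover's superposition codes \cite{Cover}.

Section~\ref{sec:model} describes the model and states the general bound. Section~\ref{sec:proof} proves it and then treats the Gaussian channel. Section~\ref{sec:concl} concludes.

\textbf{Notations:} Logarithms are natural. We write $c(v)=\frac12\ln(1+v)$ and $[v]_+=\max\{v,0\}$. Differential entropy is $h(\cdot)$ and divergence is $\KL(\cdot\|\cdot)$. A random vector $A$ with density $p$ has score $-\nabla\ln p(A)$ and Fisher information $J(A)=E\|\nabla\ln p(A)\|^2$. The letter $G$ denotes a standard Gaussian vector in $\RR^N$, independent of everything else. In the proofs we drop the superscript $N$ from vectors.

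\section{Model Description}
\label{sec:model}
We use the system of \cite{FWV} with real alphabets and a general source. A \emph{source} specifies, for every $N$, an arbitrary distribution of $X^N$ on $\RR^N$. It has \emph{power at most $V_X$} if
\[
\Pr\{\|X^N\|^2>N(V_X+\epsilon)\}\to0\quad\text{for every }\epsilon>0,
\]
and \emph{finite power} if this holds for some $V_X<\infty$.

The contents $X^N(1),\dots,X^N(M)$ are independent copies of $X^N$. An encoder is applied independently to each of them and produces the database $Y^N(1),\dots,Y^N(M)$. It may be randomized, as in the achievability proof of \cite{FWV}. An independent index $W$, uniform on $\{1,\dots,M\}$, is drawn, and the system observes
\[
Z^N=Y^N(W)+B^N .
\]
The noise $B^N$ is independent of the rest. Its components are i.i.d.\ with an absolutely continuous density $\varphi$, finite variance, and finite Fisher information $J=\int(\varphi')^2/\varphi$. For Gaussian noise of variance $V_N$ we have $J=1/V_N$. The decoder forms $\widehat W$ from $Z^N$ and the database, and $\Pe=\Pr\{\widehat W\ne W\}$.

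We call $(R,\Delta)$ \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some system satisfies
\begin{gather}
\ln M\ge N(R-\epsilon),\qquad \Pe\le\epsilon,\nonumber\\
\Pr\{\|Y^N(W)-X^N(W)\|^2>N(\Delta+\epsilon)\}\le\epsilon .
\label{eq:dist}
\end{gather}
The largest such $R$ is $\CA(\Delta)$. The largest $R$ achievable with $Y^N=X^N$ is $\CP$.

Condition \eqref{eq:dist} limits the distortion of almost every item, while \cite{FWV} limits its mean. For memoryless sources our converses hold under either condition (Remark~\ref{rem:ext}). For general sources the mean is unsuitable. A source that is zero with probability $\eta$, and otherwise white Gaussian with variance $\Delta/\eta$, has $\CP=0$. Replacing the zero items by fresh Gaussian vectors costs mean distortion $\Delta$ and gives an unbounded gain as $\eta\to0$.

\subsection{Statement of Result}
\begin{theorem}
\label{thm:main}
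For every source of finite power, every noise as above and every $\Delta\ge0$,
\begin{equation}
\CA(\Delta)\le\CP+\arsinh\left(\tfrac12\sqrt{J\Delta}\right).
\label{eq:main}
\end{equation}
Equality holds for Gaussian noise of variance $V_N=1/J$ and the memoryless Gaussian source whose variance satisfies $\sqrt{V_X}(\sqrt{V_X}+\sqrt\Delta)=V_N$.
\end{theorem}

The theorem rests on the following inequality, in which the noise need not have independent components.

\begin{theorem}
\label{thm:ineq}
Let $X,Y,B$ be random vectors in $\RR^N$ with finite second moments. Suppose that $B$ is independent of $(X,Y)$ and $J(B)<\infty$. Then
\begin{equation}
|h(Y+B)-h(X+B)|\le N\arsinh\frac{\sqrt{J(B)\,E\|Y-X\|^2}}{2N}.
\label{eq:ineq}
\end{equation}
Equality is possible for every $N$ and all positive values of $J(B)$ and $E\|Y-X\|^2$.
\end{theorem}

\section{Proof}
\label{sec:proof}
Rescaling all vectors, we assume from now on that $J(B)=N$. Thus $J=1$, and $V_N=1$ in the Gaussian case. For $\sigma\ge1$ put
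\[
B_\sigma=B+\sqrt{\sigma^2-1}\,G .
\]
For $X$ independent of $B$ and with finite second moment, put
\[
\sI(X)=\frac1N I(X;X+B)=\frac{h(X+B)-h(B)}{N}.
\]
We use four classical facts \cite{Stam,Blachman,DCT}. In them, $A$ has finite second moment and finite Fisher information, and $A'$ is independent of $A$.
\begin{itemize}
\item[(F1)] If $T$ is the score of $A$, then $ET=0$ and the score of $A+A'$ is $E[T\mid A+A']$. In particular $J(A+A')\le J(A)$.
\item[(F2)] $1/J(A+A')\ge1/J(A)+1/J(A')$. In particular $J(B_\sigma)\le N/\sigma^2$.
\item[(F3)] $J(A)\,e^{2h(A)/N}\ge2\pi eN$.
\item[(F4)] $0\le h(A+\sqrt\theta\,G)-h(A)\le\theta J(A)/2$, by de Bruijn's identity and (F1).
\end{itemize}

\subsection{Converse Part}
We first prove \eqref{eq:ineq}. The idea is to move $X$ to $Y$ while adding extra noise and then removing it again.

\begin{lemma}
\label{lem:slope}
Let $(X,D)$ be independent of $B$, with $E\|X\|^2<\infty$, $D$ bounded and $E\|D\|^2\le N$. Put $Z=X+\xi D+B_\sigma$ and $j=J(Z)/N$. Then $\sigma^2j\le1$. Along every $C^1$ curve $(\xi(t),\sigma(t))$ with $\sigma>1$, the entropy $h(Z)$ is absolutely continuous and, almost everywhere,
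\begin{equation}
\frac1N\frac{d}{dt}h(Z)\le|\dot\xi|\sqrt{j(1-\sigma^2j)}+\sigma\dot\sigma j .
\label{eq:slope}
\end{equation}
If $B$ is white Gaussian, this also holds along curves with $\sigma\equiv1$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $Z$ and let $v(z)=E[D\mid Z=z]$. Since $Z$ has an independent Gaussian component, $p$ is smooth and positive, and differentiating the Gaussian kernel gives
\[
\partial_tp=\dv\bigl(-\dot\xi\,pv+\sigma\dot\sigma\,\nabla p\bigr).
\]
Locally uniformly in $t$, we have $|\ln p(z)|=O(1+\|z\|^2)$, and the integral of $(1+\|z\|^2)(p+\|\nabla p\|+|\partial_tp|)$ is bounded. Hence Fubini's theorem and integration by parts apply. With $S$ the score of $Z$, they give
\[
\frac{d}{dt}h(Z)=\dot\xi\,E\langle D,S\rangle+\sigma\dot\sigma Nj .
\]
Let $T$ be the score of $B_\sigma$. By (F1) and (F2),
\[
E\langle S,T\rangle=E\|S\|^2=Nj\le E\|T\|^2\le N/\sigma^2 .
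\]
Therefore $E\|S-\sigma^2jT\|^2\le Nj(1-\sigma^2j)$. The vector $T$ has mean zero and is independent of $D$, so
\[
|E\langle D,S\rangle|=|E\langle D,S-\sigma^2jT\rangle|\le N\sqrt{j(1-\sigma^2j)}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:hyp}
Let $(X,Y)$ be independent of $B$, with finite second moments and $E\|Y-X\|^2\le Nd^2$. For every $k\ge1$,
\begin{equation}
\frac2N\bigl[h(Y+B)-h(X+B_k)\bigr]\le\arcosh\frac{d^2+k^2+1}{2k}-\ln k .
\label{eq:hyp}
\end{equation}
\end{lemma}

\begin{proof}
We may take $d>0$. Suppose first that $D=(Y-X)/d$ is bounded. Write $\sigma^2j=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Then \eqref{eq:slope} becomes
\begin{equation}
\frac2N\frac{d}{dt}h(Z)\le\frac{\dot\sigma+|\dot\xi|\sin2\vartheta-\dot\sigma\cos2\vartheta}{\sigma}
\le\frac{\dot\sigma}{\sigma}+\frac{\sqrt{\dot\xi^2+\dot\sigma^2}}{\sigma}.
\label{eq:length}
\end{equation}
The last term is the length element of the hyperbolic upper half-plane. Take $\sigma_0>k$ and $\sigma_1>1$. The hyperbolic geodesic from $(0,\sigma_0)$ to $(d,\sigma_1)$ is an arc of a circle centered on the axis $\sigma=0$, so it stays in $\sigma\ge\min\{\sigma_0,\sigma_1\}>1$. Its length is $\arcosh[(d^2+\sigma_0^2+\sigma_1^2)/(2\sigma_0\sigma_1)]$. Integrating \eqref{eq:length} along it gives
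\[
\frac2N\bigl[h(Y+B_{\sigma_1})-h(X+B_{\sigma_0})\bigr]\le\ln\frac{\sigma_1}{\sigma_0}+\arcosh\frac{d^2+\sigma_0^2+\sigma_1^2}{2\sigma_0\sigma_1}.
\]
Now let $\sigma_0\downarrow k$ and $\sigma_1\downarrow1$, using (F4).

In general, apply this to the vector $Y_\tau$ that equals $Y$ when $\|Y-X\|\le\tau$ and equals $X$ otherwise. Lower semicontinuity of mutual information gives $\sI(Y)\le\liminf_{\tau\to\infty}\sI(Y_\tau)$, and \eqref{eq:hyp} follows.
\end{proof}

Since $\arcosh(1+d^2/2)=2\arsinh(d/2)$, the case $k=1$ and symmetry give
\begin{equation}
|\sI(Y)-\sI(X)|\le\arsinh(d/2).
\label{eq:mod}
\end{equation}
This is \eqref{eq:ineq}. Independence of the noise components has not been used so far.

We now pass from mutual information to identification rates. This takes some care, because for a general source $\CP$ can be much smaller than $\sI(X)$. Let $\varphi^N$ be the density of $B$, let $p_{Y+B}$ be that of $Y+B$, and define
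\[
\imath(Y)=\ln\frac{\varphi^N(B)}{p_{Y+B}(Y+B)},\qquad
\uI(Y)=\sup\bigl\{R:\Pr\{\imath(Y)\le NR\}\to0\bigr\}.
\]
The next lemma is standard \cite{Shannon,VH}.

\begin{lemma}
\label{lem:spec}
If the database entries are independent copies of $Y$, the largest rate at which $\Pe$ can tend to zero is $\uI(Y)$. In particular $\CP=\uI(X)$.
\end{lemma}

\begin{proof}
For every $\lambda>0$ the best decoder satisfies
\[
\Pr\{\imath(Y)\le\ln M-\lambda\}-e^{-\lambda}\le\Pe\le\Pr\{\imath(Y)\le\ln M+\lambda\}+e^{-\lambda}.
\]
The upper bound is Shannon's random coding bound. For the lower bound, fix the database and the decoding regions $\mathcal D_w$. The probability that the decision is correct and $\imath(Y)\le\ln M-\lambda$ is at most $M^{-1}\sum_w\int_{\mathcal D_w}Me^{-\lambda}p_{Y+B}=e^{-\lambda}$. Take $\lambda=\sqrt N$.
\end{proof}

\begin{lemma}
\label{lem:red}
Let the source have power at most $V_X$ and $\CP=C_0<\infty$, and let $(R,\Delta)$ be achievable. For every $\epsilon>0$ there are a blocklength $N$ and random vectors $X',Y'$ in $\RR^N$ such that
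\begin{equation}
\begin{aligned}
E\|X'\|^2&\le N(V_X+\epsilon),&\qquad \sI(X')&\le C_0+3\epsilon,\\
E\|Y'-X'\|^2&\le N(\Delta+\epsilon),& \sI(Y')&\ge R-\epsilon .
\end{aligned}
\label{eq:red}
\end{equation}
The law of $X'$ is absolutely continuous with respect to that of $X^N$.
\end{lemma}

\begin{proof}
By diagonalization, take a sequence of systems that satisfies the achievability conditions with a tolerance tending to zero. Write $(X,Y)=(X(W),Y(W))$ and $\tilde Z=X+B$. The event
\[
K=\{\|X\|^2\le N(V_X+\epsilon),\ \|Y-X\|^2\le N(\Delta+\epsilon)\}
\]
is independent of $B$, and $\Pr\{K\}\to1$. Let $q$ be the density of $\tilde Z$ given $K$, and put
\[
\imath_q=\ln\frac{\varphi^N(B)}{q(\tilde Z)},\qquad
\delta(x)=E\ln\frac{\varphi^N(B)}{q(x+B)}=\KL\bigl(\varphi^N(\cdot-x)\,\|\,q\bigr).
\]

\emph{Step 1: $\imath_q$ is close to $\delta(X)$.} In this step all expectations are conditioned on $K$. Let $\tilde Z_{-n}$ be $\tilde Z$ without its $n$th component, and let $q_n=q(\tilde Z_n\mid\tilde Z_{-n})$. The difference $\ln q(\tilde Z)-\ln q_n$ does not depend on $B_n$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM}, applied given $X$, therefore yields
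\[
E\Var\bigl(\ln q(\tilde Z)\mid X\bigr)\le\sum_{n=1}^NE(\ln q_n)^2 .
\]
The conditional density is a mixture of translates of $\varphi$, so $q_n\le\sup\varphi\le\int|\varphi'|\le\sqrt J=1$. With the Cauchy density $\kappa(z)=1/(\pi(1+z^2))$ we thus have
\[
0\le-\ln q_n\le\left[\ln\frac{\kappa(\tilde Z_n)}{q_n}\right]_++\ln\frac1{\kappa(\tilde Z_n)}.
\]
Since $[\ln y]_+^2\le y$ and $E[\kappa(\tilde Z_n)/q_n]\le1$, it follows that
\[
E(\ln q_n)^2\le2+2\pi(1+E\tilde Z_n^2).
\]
The sum over $n$ is $O(N)$. The same calculation with $X=0$ gives $\Var(\ln\varphi^N(B))=O(N)$. Hence
\begin{equation}
E\bigl[(\imath_q-\delta(X))^2\mid K\bigr]=O(N).
\label{eq:conc}
\end{equation}

\emph{Step 2: a set of contents with small mutual information.} By Lemma~\ref{lem:spec} there are $\eta>0$ and infinitely many $N$ with $\Pr\{\imath(X)\le N(C_0+\epsilon)\}\ge2\eta$. We consider only these $N$. We have $\imath_q-\imath(X)=\ln[p_{X+B}(\tilde Z)/q(\tilde Z)]$. Given $K$, this exceeds $N\epsilon$ with probability at most $e^{-N\epsilon}$, by Markov's inequality. Together with \eqref{eq:conc}, this shows that
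\[
A=K\cap\{\delta(X)\le N(C_0+3\epsilon)\}
\]
has probability at least $\eta$ for large $N$. Let $(X',Y')$ have the law of $(X,Y)$ given $A$. The moment bounds in \eqref{eq:red} hold because $A\subseteq K$. Moreover,
\[
N\sI(X')=E\delta(X')-\KL(p_{X'+B}\|q)\le N(C_0+3\epsilon).
\]

\emph{Step 3: these contents are still identified.} Let $\mathcal C$ be the list of all original and modified contents, and condition the whole experiment on $A$. The noise remains independent of $(W,\mathcal C)$, and the error probability is at most $\Pe/\eta$. The divergence of the new law of $(W,\mathcal C)$ from the old one is at most $\ln(1/\eta)$. By the chain rule, the new law has $H(W\mid\mathcal C)\ge\ln M-\ln(1/\eta)$. It also has
\[
I(W;Z\mid\mathcal C)\le I(W,\mathcal C;Z)=N\sI(Y').
\]
Fano's inequality gives $(1-\Pe/\eta)\ln M\le N\sI(Y')+\ln(2/\eta)$. Since $\Pe\to0$, the last bound in \eqref{eq:red} holds for large $N$.
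\end{proof}

Applying \eqref{eq:mod} to $(X',Y')$ and letting $\epsilon\downarrow0$ proves \eqref{eq:main}.

\begin{remark}
\label{rem:ext}
The proof of Lemma~\ref{lem:red} is unchanged if the encoder sees all contents and their indices, and the decoder also knows the originals. Our converses therefore cover such systems, which include those that embed the index as a watermark. For a memoryless source we have $\CP=\sI(X^N)$, and Fano's inequality gives \eqref{eq:red} with $(X',Y')=(X,Y)$ under the mean distortion constraint of \cite{FWV}.
\end{remark}

\subsection{Achievability}
Let $g\ge1$ solve $g-1/g=\sqrt\Delta$, so that $\ln g=\arsinh(\sqrt\Delta/2)$. Take white Gaussian noise, the source $X=G/g$, and the scaling encoder of \cite{FWV} with factor $g^2$, so that $Y=gG$. The distortion per sample has mean $\Delta$ and tends to $\Delta$ in probability. By the law of large numbers,
\[
\uI(Y)-\uI(X)=\sI(Y)-\sI(X)=c(g^2)-c(g^{-2})=\ln g .
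\]
The variance $V_X=g^{-2}$ is the solution of $\sqrt{V_X}(\sqrt{V_X}+\sqrt\Delta)=1$. With Lemma~\ref{lem:spec}, this completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:ineq}.

\subsection{Gaussian Channel}
From here on the noise is white Gaussian with variance $V_N$. A watermark of power $\Delta$ has capacity $c(\Delta/V_N)$ on this channel \cite{Costa}. ACFP can exceed the sum of the passive and the watermarking capacity, but never by more than $0.21$ bit per sample.

\begin{corollary}
For every source of finite power,
\[
\CA(\Delta)\le\CP+c(\Delta/V_N)+\tfrac12\ln\tfrac43 .
\]
Equality holds for the memoryless Gaussian source with $V_X=\Delta=V_N/2$.
\end{corollary}

\begin{proof}
With $V_N=1$ and $g-1/g=\sqrt\Delta$ we have $(1+\Delta)/g^2=1-g^{-2}+g^{-4}\ge3/4$, with equality at $g^2=2$. Apply Theorem~\ref{thm:main}.
\end{proof}

Next we prescribe the power and the passive capacity of the source.

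\begin{theorem}
\label{thm:best}
Let $0\le C_0\le c(V_X/V_N)$ and $R>C_0$, and put
\[
s=\sqrt{V_X/V_N},\quad s_0=\sqrt{e^{2C_0}-1},\quad s_1=\sqrt{e^{2R}-1},\quad g=e^{R-C_0}.
\]
There is a source of power at most $V_X$ with $\CP=C_0$ for which $(R,\Delta)$ is achievable if and only if
\begin{equation}
\frac{\Delta}{V_N}\ge
\begin{cases}
(s_1-s_0)^2,&s_0s_1\le1,\\[1ex]
\left(g-\dfrac1g\right)^2+\left[gs_0-\sqrt{s^2+1-g^{-2}}\right]_+^2,&s_0s_1>1.
\end{cases}
\label{eq:best}
\end{equation}
\end{theorem}

Note that $s_1^2=g^2s_0^2+g^2-1$ and $s_0^2s_1^2-1=(1+s_0^2)(g^2s_0^2-1)$. The second case is thus the case $gs_0>1$. When $s_0=s$, both expressions in \eqref{eq:best} reduce to $(s_1-s)^2$, which is \eqref{eq:FWV}. When $s_0<s$ and $s_0s_1>1$, the threshold is strictly below $(s_1-s_0)^2$. The best source then needs less distortion than the Gaussian source with the same passive capacity.

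The proof uses two more lemmas, one for the converse and one for the construction.

\begin{lemma}
\label{lem:low}
Let $0<\alpha_0<\alpha_1$ and $\alpha_0\alpha_1\le1$. If $X,Y$ have finite second moments, $\sI(X)\le c(\alpha_0^2)$ and $\sI(Y)\ge c(\alpha_1^2)$, then $E\|Y-X\|^2\ge N(\alpha_1-\alpha_0)^2$.
\end{lemma}

\begin{proof}
By truncating as in Lemma~\ref{lem:hyp} and decreasing $\alpha_1$ by an arbitrarily small amount, we may assume that $Y-X$ is bounded. Write $Y=X+dD$ with $d>0$ and $E\|D\|^2=N$. Define $\alpha(\xi)\ge0$ by $\sI(X+\xi D)=c(\alpha(\xi)^2)$. This function is continuous by \eqref{eq:mod}, with $\alpha(0)\le\alpha_0$ and $\alpha(d)\ge\alpha_1$.

Put $\beta=\min\{\alpha_1,1/\alpha_1\}\in[\alpha_0,1]$. Let $\xi_1$ be the first point of $[0,d]$ where $\alpha=\beta$, and let $\xi_0$ be the last point of $[0,\xi_1]$ where $\alpha=\alpha_0$. Between them $\alpha_0\le\alpha\le1$, so (F3) gives $j\ge1/(1+\alpha^2)\ge1/2$. Since $j(1-j)$ decreases on $[1/2,1]$, Lemma~\ref{lem:slope} with $\sigma\equiv1$ yields
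\[
\frac{\alpha\alpha'}{1+\alpha^2}\le\sqrt{j(1-j)}\le\frac{\alpha}{1+\alpha^2}.
\]
Thus $\alpha'\le1$ there, and $\xi_1\ge\beta-\alpha_0$. This proves the claim if $\alpha_1\le1$.

If $\alpha_1>1$, then $\sI$ increases between $\xi_1$ and $d$ by at least $c(\alpha_1^2)-c(\alpha_1^{-2})=\ln\alpha_1$. By \eqref{eq:mod}, $d-\xi_1\ge\alpha_1-1/\alpha_1=\alpha_1-\beta$. Add the two bounds.
\end{proof}

Fix $r\ge0$. By the Gaussian channel coding theorem there are codebooks of $L$ vectors of squared norm at most $N$, with $\ln L\le Nr$ and $(\ln L)/N\to r$, that have the following property. If $U$ is uniform on the codebook and $c(\beta^2)=r$, then $U$ can be decoded from $\beta U+G$ with vanishing error probability. The same holds whenever $c(\beta^2)\ge r$, since the receiver can add noise. We call $U$ a \emph{center of rate $r$}. The source $bU+aG$ consists of $L$ clusters of similar contents.

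\begin{lemma}
\label{lem:cluster}
Let $U$ be a center of rate $r$, and let $a,b\ge0$ satisfy $c(a^2+b^2)\ge r+c(a^2)$. Then $\uI(bU+aG)=r+c(a^2)$.
\end{lemma}

\begin{proof}
Let $Z=bU+aG+B$. The hypothesis says that $c(b^2/(1+a^2))\ge r$, so Fano's inequality gives $H(U\mid Z)=o(N)$. Let $\psi$ be the density of $aG+B$, and let $\omega$ be the posterior probability of the true center given $Z$. By Bayes' rule,
\[
\imath(bU+aG)=\ln L+\ln\omega+\ln\frac{\varphi^N(B)}{\psi(aG+B)}.
\]
The variable $-\ln\omega$ is nonnegative and has mean $H(U\mid Z)$. After division by $N$, the three terms therefore tend in probability to $r$, $0$ and $c(a^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
For the second case define
\[
m=\sqrt{s^2+1-g^{-2}},\qquad k=\max\{1,\,gs_0/m\}.
\]
Since $m>s\ge s_0$, we have $1\le k<g$. The threshold in this case is $(g-1/g)^2+(k-1)^2m^2$.

\emph{Converse.} Take $(X',Y')$ from Lemma~\ref{lem:red}. If $s_0s_1\le1$, choose $\alpha_1\in(s_0,s_1)$, and then $\alpha_0\in(s_0,\alpha_1)$ with $\alpha_0\alpha_1\le1$. For small $\epsilon$, Lemma~\ref{lem:low} gives $\Delta+\epsilon\ge(\alpha_1-\alpha_0)^2$. Let $\epsilon\downarrow0$, then $\alpha_0\downarrow s_0$, and then $\alpha_1\uparrow s_1$.

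If $s_0s_1>1$, apply Lemma~\ref{lem:hyp} to the pair $(kX',Y')$, with $Nd^2=E\|Y'-kX'\|^2$. The noise is Gaussian, so $h(kX'+B_k)=h(X'+B)+N\ln k$. We obtain
\[
\arcosh\frac{d^2+k^2+1}{2k}\ge\ln\frac{g^2}{k}-8\epsilon .
\]
The right side is positive for small $\epsilon$. Taking hyperbolic cosines gives
\[
d^2\ge g^2-1-k^2(1-g^{-2})-O(\epsilon).
\]
The bound $\sI(Y')\le c(E\|Y'\|^2/N)$ gives $E\|Y'\|^2/N\ge s_1^2-O(\epsilon)$. Now take expectations in the identity
\[
k\|Y'-X'\|^2=\|Y'-kX'\|^2+(k-1)\|Y'\|^2-k(k-1)\|X'\|^2
\]
and let $\epsilon\downarrow0$. The result is
\begin{align*}
k\Delta&\ge g^2-1-k^2(1-g^{-2})+(k-1)s_1^2-k(k-1)s^2\\
&=k(g-1/g)^2+(k-1)(g^2s_0^2-km^2)\\
&\stackrel{(a)}{=}k\bigl[(g-1/g)^2+(k-1)^2m^2\bigr],
\end{align*}
where (a) holds because either $k=1$ or $gs_0=km$.

\emph{Achievability.} In the first case take $X=s_0G$ and $Y=s_1G$. (If $s_0=0$, the encoder draws $G$ itself.) In the second case put
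\[
\ell=\frac{g^2}{k},\qquad a^2=\frac{k^2(1-g^{-2})}{g^2-k^2}.
\]
The inequality $a\le s_0$ is equivalent to $k^2(s_0^2+1-g^{-2})\le g^2s_0^2$. This holds for $k=1$ because $gs_0>1$, and for $k=gs_0/m$ because $s_0\le s$. Hence we may put $b^2=s^2-a^2$ and $r=C_0-c(a^2)\ge0$. With a center $U$ of rate $r$, define
\[
X=bU+aG,\qquad Y=kbU+\ell aG .
\]
The encoder is the conditional law of $Y$ given $X$. It draws the center from its posterior, scales the center by $k$, and scales the deviation from the center by the larger factor $\ell$.

The definitions give $(\ell^2-g^2)a^2=g^2-1$ and $(\ell-k)a^2=k(1-g^{-2})$. Consequently
\begin{align}
c(\ell^2a^2)&=c(a^2)+\ln g,\label{eq:id1}\\
kb^2+\ell a^2&=km^2,\label{eq:id2}\\
k^2b^2+\ell^2a^2&=k^2m^2+g^2-1\ge s_1^2 .\label{eq:id3}
\end{align}
The source has power at most $a^2+b^2=s^2$, and $c(s^2)\ge C_0=r+c(a^2)$. Lemmas~\ref{lem:spec} and~\ref{lem:cluster} give $\CP=C_0$. By \eqref{eq:id1} and \eqref{eq:id3},
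\[
c(k^2b^2+\ell^2a^2)\ge R=r+c(\ell^2a^2),
\]
so Lemma~\ref{lem:cluster} also gives $\uI(Y)=R$. Finally, up to a term that tends to zero in probability, $\|Y-X\|^2/N$ is at most
\begin{align*}
(k-1)^2b^2+(\ell-1)^2a^2&=(k^2m^2+g^2-1)-2km^2+s^2\\
&=(g-1/g)^2+(k-1)^2m^2,
\end{align*}
by \eqref{eq:id2} and \eqref{eq:id3}.
\end{proof}

It remains to find the least favorable source.

\begin{theorem}
\label{thm:worst}
Let $f\ge1$ solve $(f-1)^2V_X+(f^2-1)V_N=\Delta$. Every source of power at most $V_X$ satisfies
\begin{equation}
\CA(\Delta)\ge\CP+\ln f,
\label{eq:worst}
\end{equation}
and the single encoder $Y=fX+\sqrt{(f^2-1)V_N}\,G$ achieves this rate for all of them. There is a source of power at most $V_X$, with $\CP=c(V_X/V_N)$, for which \eqref{eq:worst} is an equality at every $\Delta$.
\end{theorem}

\begin{proof}
\emph{Converse.} Let $V_N=1$, $s^2=V_X$ and $X=sU$, where $U$ is a center of rate $c(s^2)$. Lemma~\ref{lem:cluster} gives $\CP=c(s^2)$. Suppose that $(c(s^2)+\ln g,\Delta)$ is achievable, with $g\ge1$. Take $(X',Y')$ from Lemma~\ref{lem:red}, and put $D=Y'-X'$, $Z'=Y'+B$ and
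\[
N\mu^2=E\|E[D\mid X']\|^2,\qquad Nv=E\|D-E[D\mid X']\|^2 .
\]
The vector $X'$ takes at most $L$ values, so
\[
N\sI(Y')=I(X';Z')+I(Y';Z'\mid X')\le Nc(s^2)+Nc(v).
\]
Also $\sI(Y')\le c(E\|Y'\|^2/N)$ and $E\|Y'\|^2/N\le(\sqrt{s^2+\epsilon}+\mu)^2+v$. Let $\epsilon\downarrow0$ along a sequence on which $(\mu,v)$ converges. The limit satisfies
\[
\mu^2+v\le\Delta,\qquad g^2\le1+v,\qquad g^2(1+s^2)\le1+(s+\mu)^2+v .
\]
If $\mu\ge(g-1)s$, the first two inequalities give $\Delta\ge(g-1)^2s^2+g^2-1$. Otherwise the first and the third give
\[
\Delta\ge(g^2-1)(1+s^2)-2s\mu\ge(g-1)^2s^2+g^2-1 .
\]
In both cases $g\le f$.

\emph{Achievability.} For any source of power at most $s^2$, the stated encoder has distortion at most $(f-1)^2s^2+f^2-1=\Delta$, up to a term that tends to zero in probability. The channel output is $f(X+B')$, where $B'=(\sqrt{f^2-1}\,G+B)/f$ is standard Gaussian and independent of $X$. Therefore
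\[
\imath(Y)=\ln\frac{\varphi^N(B')}{p_{X+B}(X+B')}+N\ln f+\frac{\|B'\|^2-\|B\|^2}{2}.
\]
The first term has the law of $\imath(X)$, and the last is $o(N)$ in probability. Hence $\uI(Y)=\uI(X)+\ln f$, and Lemma~\ref{lem:spec} applies.
\end{proof}

The extremal source of Theorem~\ref{thm:worst} has the same power bound and the same passive capacity as the Gaussian source in \eqref{eq:FWV}. Yet scaling gains nothing on it. Neither does any other deterministic function of the content, since the database then holds at most $L$ distinct vectors and $1-\Pe\le L/M$.

Table~\ref{tab:gain} compares the extremes with \eqref{eq:FWV} at the signal-to-noise ratio of $10$~dB used in \cite{FWV}.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
$\Delta/V_N$ & smallest (Thm.~\ref{thm:worst}) & Gaussian source \eqref{eq:FWV} & largest (Thm.~\ref{thm:main})\\ \hline
$0.01$ & $0.007$ & $0.041$ & $0.072$\\
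$0.1$ & $0.058$ & $0.126$ & $0.227$\\
$1$ & $0.292$ & $0.368$ & $0.694$
\end{tabular}
\caption{The gain $\CA(\Delta)-\CP$ in bits per sample, over sources of power at most $V_X=10V_N$ in white Gaussian noise.}
\label{tab:gain}
\end{table}

\section{Conclusions}
\label{sec:concl}
Under a squared-error constraint on each item, no source of finite power gains more than $\arsinh(\frac12\sqrt{J\Delta})$ from active fingerprinting in memoryless additive noise of finite variance and Fisher information $J$. The Gaussian example of \cite{FWV}, at the right signal-to-noise ratio, is thus extremal in this whole class. For white Gaussian noise we also found the largest gain at every power and passive capacity, and the smallest gain at every power. We have not determined the largest gain for a fixed non-Gaussian noise, or the analogues of Theorems~\ref{thm:best} and~\ref{thm:worst} when only memoryless sources are allowed.

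\end{document}
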